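# Optimal Tracking Rates of Constant Weight Learning Rules on Rings of Bounded Width

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how accurately a social network can track a random walk with the constant weight rules of Acemoglu, Nedić and Ozdaglar. In these rules all agents share one signal weight, and trust weights are nonnegative and fixed over time. We minimize the steady-state mean square error of the worst agent over the weights and the number of agents, for a given ratio $q\le1$ of innovation variance to noise variance. The original error bound is of order $q^{1/2}$, and symmetric weights on a ring give $q^{3/5}$. We show that the optimum on a ring is of order $q^{5/8}$. We then consider rings of groups with at most $w$ agents each. For $w=2$, the optimum is $q^{11/17}$ up to logarithmic factors. If information travels around the ring in one direction only, it is of order $q^{(4w-1)/(6w-1)}$ for every $w$. Without this restriction, we prove upper and lower bounds whose exponents are both $2/3-(1+o(1))/(18w)$ as $w$ grows. The lower bounds assume no symmetry, reversibility or homogeneity of the trust weights.**

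## I. Introduction

People often follow a changing quantity by averaging their own observations with the opinions of their neighbors. Acemoglu, Nedić and Ozdaglar [1] model this behavior by a rule of thumb with a fixed matrix of trust weights and a common signal weight $\alpha$. If the state is a random walk with innovation variance $q$ and the observation noise has unit variance, they bound the limiting mean square error of every agent by $\alpha+q/\alpha$. This is at best $2q^{1/2}$, an order that an isolated agent already achieves. They leave open how learning depends on the topology of the network.

For symmetric trust, Shahrampour, Rakhlin and Jadbabaie [13] express the average error through the eigenvalues of the trust matrix. Optimizing their formulas over $\alpha$ gives order $q^{3/5}$ on a long ring and $q^{2/3}$ on a large complete graph. The rules of [1], however, allow trust to be asymmetric and to differ from agent to agent. We ask how much this freedom is worth.

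We consider rings of groups with at most $w$ agents each, where agents listen to their own and adjacent groups. We call $w$ the *width*. The ring is *one-way* if agents listen only to their own group and the next one. The weights may be tuned to $q$, the ring may be arbitrarily long, and the criterion is the steady-state error of the worst agent. Our main result, Proposition 3, is summarized below.

| Network | Optimal error |
|---|---|
| Ordinary ring ($w=1$) | order $q^{5/8}$ |
| Width 2 | $q^{11/17}$, up to logarithms |
| One-way, width $w$ | order $q^{(4w-1)/(6w-1)}$ |
| Width $w$ | between two powers of $q$ with exponents $\frac23-\frac{1+o(1)}{18w}$ as $w\to\infty$ |

These results have three consequences. First, on the ordinary ring, where all agents are alike, unequal weights beat all symmetric weights by a power of $q$. Second, width changes the exponent, although it does not under symmetric trust. Third, no bounded width reaches the exponent $2/3$. This last limitation is caused by the rule and not by communication delays. Agents on an ordinary ring who forwarded raw signals could average $n^2$ signals of age $O(n)$, with error $O(n^{-2}+qn)$, and so attain $q^{2/3}$.

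The intuition comes from two independent random walks that follow the trust links for about $1/\alpha$ periods. The noise in a belief is proportional to their expected number of collisions. A segment of $g$ agents with symmetric trust costs about $g$ collisions and puts one walk about $g^2$ periods ahead of the other. The walks can then be relayed in one direction for $g^3$ periods at the cost of another $g$ collisions. Interleaving segments of many lengths makes this work from every starting point. Our main technical result is the converse. If the expected number of collisions is at most $K$ from every start, then a killed walk on a line has expected lifetime $O(K^3)$, and similar inequalities hold for every width.

In the learning literature, the closest papers are [1] and [13]. Frongillo, Schoenebeck and Tamuz [7] and Dasaratha, Golub and Hak [5] study fixed, best-response and equilibrium weights for a changing state, with efficiency results mainly for complete or high-degree networks.

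Our paper is also related to work on consensus. Bamieh et al. [2] establish noise limits for spatially invariant feedback. Our collision sum is closely related to the effective number of neighbors of Vogels, Hendrikx and Jaggi [14]. Asymmetry is known to accelerate mixing and averaging [6], [9], [11], and our construction for width 2 uses the two opposite lanes of Diaconis, Holmes and Neal [6]. The use of randomness at many scales to reduce collisions comes from the unpredictable paths of Benjamini, Pemantle and Peres [3], sharpened in [8] and [10]. Lemma 5 follows the pattern of the Fourier estimate in [3]. Those paths have unbounded memory, whereas our walks are Markov chains on a strip. Layer-to-layer hitting matrices, which we use in Lemma 3, are a standard tool on strips [4]. We are not aware of earlier bounds that give the above exponents over all trust matrices.

Section II describes the model. Section III develops the lower bounds. Section IV constructs the weights and proves the main result. Section V concludes.

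Regarding notation, $\mathrm{Id}$ is the identity matrix. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ depending only on $w$, and $f\asymp g$ if $f\lesssim g\lesssim f$. A nonnegative matrix with row sums at most 1 defines a *killed walk*. Its *lifetime* is the number of times $t\ge0$ at which it is alive.

## II. Model

There are $m$ agents. The state and the private signals are
$$\theta(k+1)=\theta(k)+\nu(k),\qquad s_i(k)=\theta(k)+\nu_i(k).$$
Agent $i$ places trust $a_{ij}$ on agent $j$ and uses the constant weight rule of [1],
$$x_i(k+1)=\sum_{j=1}^m a_{ij}x_j(k)+\alpha\big(s_i(k)-x_i(k)\big).\tag{1}$$
With $A=(a_{ij})$, we measure performance by
$$\mathcal E(A,\alpha)=\max_i\lim_{k\to\infty}E\big[(x_i(k)-\theta(k))^2\big].$$

## III. Limits on the Accuracy of Beliefs

We use the following assumptions. The first two specialize those of [1], and the third describes the topology.

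*Assumption 1:* (Weights) *The matrix $A$ is row stochastic, its directed graph is strongly connected, and $0<\alpha\le a_{ii}$ for all $i$.*

*Assumption 2:* (Noise) *The variables $\nu(k)$ and $\nu_i(k)$ are independent with zero mean, $E[\nu^2(k)]=q\in(0,1]$ and $E[\nu_i^2(k)]=1$. The initial state and beliefs have finite second moments.*

*Assumption 3:* (Width) *The agents are partitioned into at least three nonempty layers, arranged in a cycle, with at most $w$ agents each. If $a_{ij}>0$, then $j$ is in the layer of $i$ or an adjacent layer.*

Let $\mathcal E_w(q)$ be the infimum of $\mathcal E(A,\alpha)$ over all $m$, $A$ and $\alpha$ satisfying these assumptions. Let $\mathcal E^{\to}_w(q)$ be the infimum over one-way rings.

For a killed walk with matrix $Q$, define the *collision number*
$$K(Q)=\max_x\sum_{t\ge0}\sum_y Q^t(x,y)^2 .$$
The sum is the expected number of collisions of two independent copies started at $x$. The following standard calculation relates it to the error.

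*Lemma 1: Let Assumptions 1 and 2 hold, and let $Q=A-\alpha\,\mathrm{Id}$. Then*
$$\mathcal E(A,\alpha)=\frac{q}{\alpha(2-\alpha)}+\alpha^2K(Q).$$

*Proof:* By (1), the errors $e_i(k)=x_i(k)-\theta(k)$ satisfy $e_i(k+1)=[Qe(k)]_i+\alpha\nu_i(k)-\nu(k)$. The matrix $Q$ is nonnegative with row sums $1-\alpha$, so the initial error vanishes in mean square. The innovation and noise of age $t$ contribute $q(1-\alpha)^{2t}+\alpha^2\sum_jQ^t(i,j)^2$. Summing over $t$ gives the result. ■

Since $K(Q)\ge1$, no network improves on the order $q^{2/3}$. For symmetric $A$ of width $w$, tent functions on separated arcs of about $\alpha^{-1/2}$ layers have Rayleigh quotient $O(\alpha)$ for $\mathrm{Id}-A$. Hence $A$ has $\gtrsim m\alpha^{1/2}$ eigenvalues above $1-O(\alpha)$; on a shorter ring the eigenvalue 1 suffices. Taking the trace of $\sum_tQ^{2t}$ gives $K(Q)\gtrsim\alpha^{-1/2}$, so the error is $\gtrsim q^{3/5}$. General weights require a different argument.

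For the rest of this section we work on a *strip*. This is a killed walk on a finite set $V$, divided into consecutive integer layers of at most $w$ vertices, whose steps change the layer by at most one. We assume that its collision number $K$ is finite. Let $N\ge\max\{K,3\}$ bound the number of layers.

For $S\subseteq V$, the *$S$-walk* is the walk that is also killed on leaving $S$. Its collision number is at most $K$. Let $T(S)$ be its largest expected lifetime over starting points, with $T(\emptyset)=0$.

For an interval of layers $I=[a,b]$ of length $|I|=b-a\ge1$, let $S_I$ be the part of $S$ in these layers. Let $r_S(I)$ be the largest probability that an $S$-walk started in layer $a$ reaches layer $b$. Define $l_S(I)$ in the same way from $b$ to $a$. Fix $\varepsilon=1/16$. We call $S$ a *channel over $I$* if at least one of these two probabilities is at least $\varepsilon$, and a *two-way channel* if both are.

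*Lemma 2: For every $S\subseteq V$:*

(a) *$T(S)\le8K|S|$.*

(b) *If $I_1,\dots,I_k\subseteq I$ have disjoint interiors, then $r_S(I)\le\prod_i r_S(I_i)$, and likewise for $l_S$. In particular, a (two-way) channel remains one over subintervals.*

(c) *A channel $S$ over $I$ meets every layer of $I$, and $T(S_I)\ge|I|/32$.*

*Proof:* (a) The survival probabilities $p_t$ are nonincreasing, and $\sum_tp_t^2\le K|S|$ by Cauchy–Schwarz. Thus $p_t\le1/2$ at $t=\lfloor4K|S|\rfloor$, from every start. Iterating gives (a).

(b) Apply the strong Markov property at the first visits to the endpoints of the subintervals.

(c) The first claim holds because steps do not skip layers. By symmetry, assume $r_S(I)\ge\varepsilon$. From some vertex in layer $a+\lfloor|I|/2\rfloor$, the walk reaches $b$ with probability at least $\varepsilon$. On this event its lifetime in $S_I$ is at least $|I|/2$. ■

The next lemma is the key step. It shows that a long lifetime requires either a long two-way channel or a long-lived set lying beside a channel.

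*Lemma 3: Let $S\subseteq V$, and let $R\ge1$ be an integer such that:*

(i) *$S$ is not a two-way channel over any interval of length $R$;*

(ii) *$T((S\setminus S')_J)\le R/100$ whenever $S'\subseteq S$ is a channel over an interval $J$.*

*Then, from any start, the $S$-walk spends expected time at most $28wKR$ in any $R$ consecutive layers. Moreover, $T(S)\lesssim K^2R$.*

*Proof:* All walks in this proof are $S$-walks. Let $B_k$ be the part of $S$ in layers $kR,\dots,(k+1)R-1$. Let $Z_k$ be the total time spent in $B_k$, and let $t_k=\max_yE_y[Z_k]$.

*Step 1: Returns are unlikely.* Start in $B_k$, and consider the two layers $(k-h)R$ and $(k+h+1)R$, where $h\ge1$. By Lemma 2(a), the walk dies or hits one of them within expected time $8(2h+1)wKR$. By (i), $r_Sl_S\le\varepsilon$ on every interval of length $R$. Lemma 2(b) then gives
$$P(\text{hit one of these layers and later return to }B_k)\le2\varepsilon^h.\tag{2}$$
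With $h=1$ we obtain $t_k\le24wKR+t_k/8$, so
$$t_k\le28wKR.\tag{3}$$
The origin was arbitrary, so this proves the first claim. With $h=2$, Markov's inequality gives, for $y\in B_k$ and $\lambda>0$,
$$P_y(\text{visit }B_k\text{ at some time}\ge\lambda)\le\frac{40wKR}{\lambda}+\frac1{128}.\tag{4}$$

*Step 2: Reduction to one direction.* Choose a vertex $x$ with expected lifetime $T(S)$, and place it in layer 0. Let $\sigma_k$ be the hitting time of layer $kR$. Let $n\ge0$ be the largest integer with $P_x(\sigma_n<\infty)\ge1/4$. It suffices to prove
$$\sum_{k=0}^nt_k\lesssim K^2R.\tag{5}$$
Indeed, the same bound then holds on the left by reflection. The walk leaves the union of the two ranges with probability at most $1/2$. Hence $T(S)\le CK^2R+T(S)/2$.

Put $G_k=E_x[Z_k]$. A walk that reaches layer $nR$ visits all intermediate layers, so
$$t_k\ge G_k\ge R/4\qquad(0\le k<n).\tag{6}$$

*Step 3: Comparison of $t_k$ and $G_k$.* Let $1\le k\le n-2$ and
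$$S'=\{y\in S:E_y[Z_k]\le8G_k\}.$$
The function $y\mapsto E_y[Z_k]$ is nonnegative and superharmonic. Therefore the walk from $x$ visits $S\setminus S'$ with probability at most $1/8$. It follows that $S'$ is a channel over $[0,nR]$, and hence over $J=[(k-1)R,(k+2)R]$.

The maximum defining $t_k$ is attained in $B_k$. Start there, and stop at death, in $S'$, or in an end layer of $J$. By (ii) and (2), $t_k\le R/100+8G_k+t_k/8$. With (6), this yields
$$t_k\le10G_k\qquad(1\le k\le n-2).\tag{7}$$

*Step 4: The walk forgets its entry point.* Fix $0\le k<n$. For $y\in S$ in layer $kR$, let $c_y$ be the probability of reaching layer $(k+1)R$. When $c_y>0$, let $\pi_y$ be the conditional law of the first vertex hit there. Let $y^*$ maximize $c_y$, and put $\pi=\pi_{y^*}$.

Write the total variation distance between $\pi$ and $\pi_y$ as $d=\pi(U)-\pi_y(U)$ for a suitable set $U$. On layer $(k+1)R$ define
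$$F=\mathbf 1_U-\tfrac12\big(\pi(U)+\pi_y(U)\big).$$
Extend $F$ to $S$ as its expected value at the first hit of that layer, counting zero if there is no hit. Then $|F|\le1$, $F(y^*)\ge c_yd/2$ and $F(y)=-c_yd/2$.

By optional stopping, the walk can cross $[kR,(k+1)R]$ inside each of the disjoint sets $\{F>0\}$ and $\{F<0\}$ with probability at least $c_yd/2$. By (ii) and Lemma 2(c), these sets cannot both be channels. Thus $c_yd<1/8$. The probability vectors
$$c_y\pi_y+(1-c_y)\pi\tag{8}$$
are therefore within $1/8$ of $\pi$, and within $1/4$ of one another, in total variation.

*Step 5: Arrival times are concentrated.* Define
$$\Theta^2=K^2R^2+\sum_{k=0}^nt_k^2.$$
Start in layer $kR$, and let $\Delta$ be the time needed to reach layer $(k+1)R$. For $h\ge1$, the probability of visiting $B_{k-h}$ and then reaching that layer is at most $\varepsilon^{h-1}$. Ordering four visit times and using the Markov property gives $E[Z_j^4]\le24t_j^4$. The Minkowski and Hölder inequalities now give
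$$\|\Delta\mathbf 1_{\Delta<\infty}\|_2\le d_k:=C\sum_{h\ge0}2^{-h}t_{k-h}.$$
Using (3) for negative indices, we have $\sum_{0\le k<n}d_k^2\lesssim\Theta^2$.

We define entry points $\xi_k$ and durations $\Delta_k$ for a process that never dies. Set $\xi_0=x$. Given $\xi_k$, run the walk from $\xi_k$. If it reaches layer $(k+1)R$, record the vertex hit and the time taken. Otherwise set $\Delta_k=0$ and draw $\xi_{k+1}$ from the law $\pi$ of Step 4.

The transition laws of $(\xi_k)$ are those in (8), so each transition contracts oscillations by a factor $1/4$. For $j>k$, the function $E[\Delta_j\mid\xi_{k+1}]$ thus has oscillation at most $4^{-(j-k-1)}d_j$. Hence
$$|\mathrm{Cov}(\Delta_k,\Delta_j)|\le4^{-(j-k-1)}d_kd_j.$$
Every partial sum of the $\Delta_k$ therefore has variance $\lesssim\Theta^2$. The new process agrees with the walk until the first failure. By Chebyshev's inequality, there are numbers $m_k$ such that
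$$P_x(\sigma_k<\infty,\ |\sigma_k-m_k|>\lambda)\lesssim\Theta^2/\lambda^2\qquad(0\le k\le n).\tag{9}$$

*Step 6: Concentration forces collisions.* Choose $\lambda\asymp\Theta$ so large that the probabilities in (4) and (9) are at most $1/40$. Let $1\le k\le n-2$, and let $W_k=[m_k-\lambda,m_k+2\lambda]$.

A visit to $B_k$ at a time outside $W_k$ requires either the event in (9) or a delay of at least $\lambda$ after $\sigma_k$. By the strong Markov property, the expected number of such visits is at most $t_k/20$. By (7), the expected number of visits during $W_k$ is then at least $t_k/20$. Cauchy–Schwarz gives
$$\frac{t_k^2}{400}\le wR(3\lambda+1)\sum_{t\ge0}\sum_{y\in B_k}P_x(X_t=y)^2,$$
where $X_t$ is the position of the walk.

Sum over $k$, using (3) for the at most three omitted indices. We obtain $\Theta^2\lesssim KR\Theta+K^2R^2$, so $\Theta\lesssim KR$. Finally, (6) gives
$$\sum_{k=0}^nt_k\le4\Theta^2/R+t_n\lesssim K^2R,$$
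which is (5). ■

We next show that a long two-way channel contains two disjoint channels over most short intervals.

*Lemma 4: Let $S$ be a two-way channel over $I$. Take $M$ consecutive subintervals of $I$ of length $d=\lfloor|I|/M\rfloor\ge1$. Call one of them thin if $S$ does not contain two disjoint channels over it. Then the number of thin subintervals is $\lesssim\sqrt{KM}\,\log^2N$.*

*Proof:* Decompose a crossing of $I$ at its last visit to the starting layer. This gives $r_S(I)\le T(S)\,r_{S_I}(I)$, and likewise for $l$. By Lemma 2(a), $T(S)\le8wN^2$. We now replace $S$ by $S_I$, which keeps thin intervals thin, and drop the subscripts. Then $r(I)l(I)\ge2^{-h}$ for an integer $h\lesssim\log N$ with $2^h\ge N$.

Suppose there are at least $h(2h+1)n$ thin intervals, where $n\ge1$ is an integer. It suffices to show that $n^2\lesssim KM$.

Divide $I$ into $h$ parts with at least $(2h+1)n$ thin intervals each. By Lemma 2(b), one part $I'$ has $r(I')l(I')\ge1/2$. Inside it choose intervals $J_1,\dots,J_n$ with disjoint interiors, each containing $2h+1$ thin intervals. Put
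$$\delta_i=1-r(J_i)l(J_i)+\varepsilon^h.$$
Lemma 2(b) and $n\le N$ give $\sum_i\delta_i\le\log2+1\le2$.

Fix $J_i=[a,b]$ and write $\delta=\delta_i$. Let $u(y)$ and $v(y)$ be the probabilities of hitting layers $b$ and $a$, respectively, from $y$. We claim that
$$|u-v|\le3\delta\quad\text{on the middle thin interval of }J_i.\tag{10}$$
We may assume $\delta<1/2$. Let $S_u=\{u\ge1-2\delta\}$. Some vertex in layer $a$ has $u\ge1-\delta$. Until layer $b$ is hit, $1-u(X_t)$ is a nonnegative martingale, with value 1 after death. From that vertex, the walk therefore reaches $b$ within $S_u$ with probability at least $1/2$. Thus $S_u$ is a channel over $J_i$, and $S\setminus S_u$ is not a channel over any thin interval in $J_i$.

For $y$ in the middle thin interval, let $p_y$ be the probability of visiting $S_u$. To reach $a$ while avoiding $S_u$, the walk must cross $h$ thin intervals. Hence $v(y)\le p_y+\varepsilon^h$. Also $u(y)\ge(1-2\delta)p_y$. This gives $v-u\le3\delta$, and symmetry proves (10).

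Let $j$ be one of the first $d$ layers of the middle thin interval, and let $\rho\ge1$ be the first return time to layer $j$. For $y$ in that layer,
$$u(y)\le E_y[u(X_\rho);\rho<\infty]+6\delta.\tag{11}$$
To see this, condition on the first step. From layers $j-1$ and $j$, the walk must be in layer $j$ before it hits $b$, so the mean of $u$ is preserved up to time $\rho$. From layer $j+1$, the mean of $v$ is preserved instead, and we apply (10) twice.

Iterating (11) shows that the expected time spent in layer $j$ from $y$ is at least $u(y)/(6\delta)$. Now start at a vertex $x$ attaining $r(I')$. Then $u(x)\ge1/2$, and the walk must hit layer $j$ before layer $b$. Its expected time in layer $j$ is thus at least $1/(12\delta)$. Summing over $j$ and $i$,
$$T(S)\ge\frac d{12}\sum_{i=1}^n\frac1{\delta_i}\ge\frac{dn^2}{24}.$$
Lemma 2(a) gives $T(S)\le16wKMd$, so $n^2\lesssim KM$. ■

We combine these lemmas by induction on the number of disjoint channels. Define
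$$p_w=\min\{3w,\ 2w+\lfloor\log_2w\rfloor+2\}.$$

*Proposition 1: Consider a strip of width at most $w$, with finite collision number $K$ and at most $N$ layers, where $N\ge\max\{K,3\}$.*

(a) *If no step decreases the layer, then $T(V)\lesssim K^{2w}$.*

(b) *If $w=1$, then $T(V)\lesssim K^3$.*

(c) *In general, $T(V)\lesssim K^{p_w}\log^CN$, where $C$ depends only on $w$.*

*Proof:* For $0\le b\le k$, a *$(k,b)$-system over $I$* consists of $k$ disjoint channels over $I$, at least $b$ of which are two-way. We use two quantities, with an empty maximum taken as zero:

- For $k\ge1$, $L(k,b)$ is one plus the largest length of an interval that carries such a system.
- $D(k,b)$ is one plus the largest $T(S)$, where $S$ lies in the layers of some interval $I$ and is disjoint from a $(k,b)$-system over $I$.

Thus $D(0,0)=1+T(V)$. Since channels meet every layer, $D(w,b)=1$, and $L(k,b)=1$ for $k>w$.

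Put $K'=K\log^4N$. For $0\le b\le k$ we have
$$L(k+1,b)\lesssim D(k,b),\tag{12}$$
$$L(k,b)\lesssim K'L(k+b,0)\qquad(k\ge1),\tag{13}$$
$$D(k,b)\lesssim K^2\big[D(k+1,b)+L(k+1,b+1)\big].\tag{14}$$

For (12), set aside $b$ two-way channels and apply Lemma 2(c) to one of the others.

For (13), apply Lemma 4 with $M$ a sufficiently large constant multiple of $K'$. There is nothing to prove if $|I|<M$. Otherwise each of the $b\le w$ two-way channels has fewer than $M/w$ thin intervals. Over some subinterval, all of them split in two.

For (14), take $S$ as in the definition of $D(k,b)$. A channel contained in $S$ lies over a subinterval of $I$ and enlarges the system there. Hence Lemma 3 applies with $R=\lceil100D(k+1,b)\rceil+L(k+1,b+1)$.

(a) There are no two-way channels, so (14) gives $D(k,0)\lesssim K^2D(k+1,0)$. Apply this $w$ times.

(b) Let $R\ge1$ be the least integer satisfying condition (i) of Lemma 3 for $S=V$. Condition (ii) is automatic, so $T(V)\lesssim K^2R$. It remains to show that $R\lesssim K$.

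If $R\ge2$, then $V$ is a two-way channel over an interval $I$ of length $R-1$. Write $r_j,l_j$ for the crossing probabilities of its unit intervals $[j,j+1]$. With one vertex per layer, $\prod_jr_jl_j\ge\varepsilon^2$, so $\sum_j(1-r_jl_j)\lesssim1$. From the left end of $I$, the expected number of visits to $j$ is at least $\varepsilon/(1-r_jl_j)$. By Cauchy–Schwarz, the sum of these expectations is $\gtrsim(R-1)^2$. By the first claim of Lemma 3, it is $\lesssim KR$. Hence $R\lesssim K$.

(c) By (13) and (12), $L(k+1,1)\lesssim K'D(k+1,0)$. Then (14) gives $D(0,0)\lesssim(K^2K')^w$, which yields the exponent $3w$.

For the other exponent, first suppose that $k+b=w$. By (13), $R:=L(k+1,b)\lesssim K'$. A set $S$ in the definition of $D(k,b)$ is not a channel over any interval of length $R$. The $S$-walk therefore moves $R$ layers from its start with probability at most $2\varepsilon$, and it does so or dies within expected time $\lesssim KR$. Hence
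$$D(k,b)\lesssim KK'\qquad(k+b=w).\tag{15}$$
For $k+b<w$, relations (12)–(14) give
$$D(k,b)\lesssim K^2\big[D(k+1,b)+D(k,b+1)\big]\qquad(b<k),$$
$$D(k,k)\lesssim K^2\big[D(k+1,k)+K'D(2k+1,0)\big].$$

Expand $D(0,0)$ with these inequalities. Each substitution raises $k+b$ by one, so every branch ends after $w$ substitutions. The number $k+1$ never decreases, and it doubles whenever a factor $K'$ appears. A branch ending with $k=w$ thus has at most $\lfloor\log_2w\rfloor+1$ such factors, and its final value is 1. Any other branch has at most $\lfloor\log_2w\rfloor$ such factors, and (15) applies. The total exponent is at most $2w+\lfloor\log_2w\rfloor+2$. ■

## IV. Optimal Weights and Rates

We build trust matrices from pieces that we call wires. A *wire* is a strip with an entrance vertex in its first layer, in which the walk can be killed only from the last layer. We regard killing as the exit. We require that every vertex be reachable from the entrance and that the walk eventually exit from every vertex.

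The *length* of a wire $W$ is its number of layers. Its *delay* $\tau$ is the lifetime from the entrance, and $\varphi_W(\omega)=E[e^{i\omega\tau}]$. Its *mass* is
$$\mu(W)=\sum_yG(y)^2,$$
where $G(y)\ge1$ is the largest expected number of visits to $y$ over starting points. In particular $T(W)\le\mu(W)$.

We concatenate wires by sending the exit of one to the entrance of the next. Lengths and masses then add, and delays add independently. A *lazy vertex* is a one-vertex wire with holding probability $1/2$.

Suppose the walk enters $W$ at a random time with law $f$. Its occupation probabilities in $W$ are then convolved in time with $f$. By Young's inequality, the contribution of $W$ to the collision sum is at most
$$\min\{K(W),\ \mu(W)\|f\|_2^2\}.\tag{16}$$
In particular, $K$ is subadditive under concatenation. We also use
$$K\big((1-\beta)\mathrm{Id}+\beta Q\big)\le K(Q)/\beta\qquad(0<\beta\le1).\tag{17}$$
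This follows from the binomial expansion, convexity of the squared norm, and the identity $\sum_t\binom ts\beta^s(1-\beta)^{t-s}=1/\beta$.

We say that wires $U_j$, $j\ge0$, *scatter at scales* $\lambda_j$ if $T(U_j)\lesssim\lambda_j$ and the delay of $U_j$ has variance $\gtrsim\lambda_j^2$. In the next two lemmas, the constants depend only on those in the hypotheses.

*Lemma 5: Let $U_j$ scatter at scales $\lambda_j=2^{sj}$, where $s\ge1$ is fixed. Let $M_J$ be the concatenation of $(J-j+1)^2$ copies of $U_j$ for each $0\le j\le J$, and $(J+1)^2$ lazy vertices. Then, for some $c>0$,*
$$|\varphi_{M_J}(\omega)|^2\le\Psi(\omega):=\exp\big(-c\log^2(1+\lambda_J|\omega|)\big)\qquad(|\omega|\le\pi),$$
*and $\int_{-\pi}^{\pi}\Psi^n\lesssim1/(\lambda_J\sqrt n)$ for $n\ge1$. A wire $W$ entered after $n$ complete copies of $M_J$ contributes $\lesssim\mu(W)/(\lambda_J\sqrt n)$ collisions.*

*Proof:* Let $\tau,\tau'$ be independent delays of $U_j$. As in Step 5 of Lemma 3, $E[\tau^4]\le24T(U_j)^4$. Apply $\cos z\le1-z^2/2+z^4/24$ to $|\varphi_{U_j}(\omega)|^2=E[\cos\omega(\tau-\tau')]$. For some $c_0\in(0,1)$, this gives
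$$|\varphi_{U_j}(\omega)|^2\le\exp(-c_0\lambda_j^2\omega^2)\qquad(|\omega|\le c_0/\lambda_j).$$

For $|\omega|\le c_0/\lambda_J$, the copy of $U_J$ gives the required bound. For $c_0/\lambda_{j+1}<|\omega|\le c_0/\lambda_j$ with $j<J$, the copies of $U_j$ give a factor $\exp(-c_1(J-j+1)^2)$, while $\log(1+\lambda_J|\omega|)\lesssim J-j+1$. For $c_0<|\omega|\le\pi$, use the lazy vertices, each of which gives a factor $1/(5-4\cos\omega)$.

The integral bound follows from the substitution $z=\log(1+\lambda_J\omega)$. The last claim follows from (16) and Parseval's identity. ■

The next lemma interleaves these pieces so that the collision sum is small from every starting point.

*Lemma 6: Fix an integer $p\ge2$ and $a\ge0$. Suppose that $U_j$ scatter at scales $2^{(p-1)j}$, with $\mu(U_j)\lesssim2^{pj}$ and $K(U_j)\lesssim(j+1)^a2^j$. Then there are wires $W_J$, no wider than the widest $U_j$, that begin with $M_J$, have length at least $2^{pJ}$, and satisfy*
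$$\mu(W_J)\lesssim2^{pJ},\qquad K(W_J)\lesssim(J+1)^a2^J.$$

*Proof:* Summing over its pieces shows that $M_j$ satisfies the same mass and collision bounds as $U_j$. Fix $J$, and put $b=3\cdot2^{p-2}$. Let $Y_0$ be a deterministic path with $\lceil(4/3)^J\rceil$ vertices. For $1\le j\le J$, let $Y_j$ consist of $b$ copies of the concatenation $M_jY_{j-1}$.

The length of $Y_J$ is at least $b^J(4/3)^J=2^{pJ}$. Since $\mu(Y_j)=b\mu(Y_{j-1})+b\mu(M_j)$,
$$\mu(Y_j)\lesssim b^j\Big[(4/3)^J+\sum_{i\le j}(4/3)^i\Big]\lesssim b^j(4/3)^J.$$
From any start in $Y_j$, all but at most one of the copies of $Y_{j-1}$ that the walk visits are entered after a complete copy of $M_j$. Lemma 5 and $b/2^{p-1}=3/2$ give
$$K(Y_j)\le K(Y_{j-1})+C(j+1)^a2^j+C(4/3)^J(3/2)^j.$$
Sum over $j$, and take $W_J=M_JY_J$. ■

*Proposition 2: In each case below there are wires $W_J$, $J\ge0$, with length $\gtrsim2^{pJ}$ and mass $\lesssim2^{pJ}$, whose positive transition and exit probabilities are $\gtrsim1$:*

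(a) *width 1, $p=3$, and $K(W_J)\lesssim2^J$;*

(b) *width at most 2, $p=6$, and $K(W_J)\lesssim(J+1)^22^J$;*

(c) *one-way, width at most $w$, $p=2w$, and $K(W_J)\lesssim2^J$.*

*Proof:* (a) Put $g=2^j$. Let $U_j$ be simple random walk on the nodes $0,\dots,g$, entered and reflected at 0, where a step to $g+1$ is the exit. The number $H$ of steps from the entrance is the exit time of simple random walk from $(-g-1,g+1)$. Thus
$$E[H]=(g+1)^2,\qquad\mathrm{Var}(H)=\tfrac23(g+1)^2\big((g+1)^2-1\big).$$
From any start, each node is visited $\lesssim g$ times in expectation. Hence $U_j$ scatters at scale $g^2$ and has mass $\lesssim g^3$.

The probability of any node at time $t$ is $\lesssim(t+1)^{-1/2}$. Splitting the collision sum at $t=g^2$ gives $K(U_j)\lesssim g+T(U_j)/g\lesssim g$. Lemma 6 with $p=3$ completes this case.

(b) Again put $g=2^j$. Let $W$ be the wire $W_j$ of part (a), preceded by one extra vertex. Its delay is at least $g^3$, its mass is $\lesssim g^3$, and $K(W)\lesssim g$. Moreover $|\varphi_W|^2\le\Psi$, with scale $g^2$ in Lemma 5.

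In the walk on $0,\dots,g$, replace each directed step, including the exit step, by a copy of $W$ whose first vertex is the node where the step starts. Copies for left steps are mirrored and share their layers with the copies for the opposite steps. This gives a wire $U'_j$ of width 2.

The steps now take independent times, which are also independent of the sequence of nodes. Thus $T(U'_j)\lesssim g^5$, and the variance of the delay is at least $g^6\,\mathrm{Var}(H)\gtrsim g^{10}$. Each of the $O(g)$ copies of $W$ is used $\lesssim g$ times in expectation, so $\mu(U'_j)\lesssim g\cdot g^2\cdot g^3=g^6$. By Lemma 6 with $p=6$, it remains to prove
$$K(U'_j)\lesssim(j+1)^2g.\tag{18}$$

The square root of a collision sum is the $\ell^2$ norm of the occupation probabilities over vertices and times. We split the walk into parts and use the triangle inequality. The part before the first node has squared norm $\lesssim g$. After that, the walk survives each block of $8g^2$ node steps with probability at most $1/2$. It therefore suffices to bound the first $8g^2$ steps from an arbitrary node.

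Split these into step 0 and the ranges $n\le s<2n$, for $n=1,2,4,\dots,4g^2$. Step 0 has squared norm $\lesssim g$. We show the same for each of the $O(j+1)$ ranges, which gives (18).

In an endless concatenation of copies of $W$, let $h_s(y,t)$ be the probability of being at vertex $y$ of copy $s$ at time $t$. Step $s$ of our walk uses any given directed edge with probability $\lesssim s^{-1/2}$. All inner products $\langle h_s,h_{s'}\rangle$ are nonnegative, and each node belongs to at most two copies of $W$. By Parseval's identity, the squared norm of a range is therefore
$$\lesssim n^{-1/2}\Big\|\sum_{s=n}^{2n-1}h_s\Big\|_2^2\lesssim n^{-1/2}\mu(W)\int_{-\pi}^{\pi}\Psi^n\,\Big|\sum_{s=0}^{n-1}\varphi_W^s\Big|^2d\omega.\tag{19}$$

We use the mean value inequality of Montgomery and Vaughan [12]: if real numbers $t_0,\dots,t_{n-1}$ differ pairwise by at least $\ell$, then
$$\int_{-\Omega}^{\Omega}\Big|\sum_se^{i\omega t_s}\Big|^2d\omega\le n\,(2\Omega+2\pi/\ell).$$
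Apply it to the partial sums $t_s$ of independent delays of $W$, with $\ell=g^3$. Since $\varphi_W^s=E[e^{i\omega t_s}]$, Jensen's inequality gives the same bound for $\sum_s\varphi_W^s$.

The superlevel sets of $\Psi^n$ are symmetric intervals, and $\Psi\le1$. Integrating over the levels bounds the integral in (19) by $n(\int\Psi^n+2\pi g^{-3})$. By Lemma 5, (19) is
$$\lesssim n^{1/2}g^3\big(g^{-2}n^{-1/2}+g^{-3}\big)=g+\sqrt n\lesssim g.$$

(c) We prove the following by induction on $s\ge0$, for all $k\ge1$ with $k+s\le w$. For every $J$, there are $k$ disjoint one-way wires on the same layers, using at most $k+s$ vertices per layer in total, each of which satisfies the stated bounds with $p=2s+2$. The case $k=1$, $s=w-1$ is (c).

For $s=0$, let each wire consist of $4^J$ lazy vertices. The law of a sum of $n$ of their delays has squared $\ell^2$ norm $\lesssim(n+1)^{-1/2}$. By (16), $K\lesssim2^J$.

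Assume the claim for $s$, and put $p=2s+2$. Take $k+1$ parallel wires of index $j$. Regard the first $k$ as lanes and the last as a spare. Replace the matrix $Q$ of the spare by $(1-\beta)\mathrm{Id}+\beta Q$, which multiplies its mean delay by $1/\beta$. For a small constant $\beta\le1/2$, this mean exceeds that of every lane by at least $2^{pj}$. The mass and, by (17), the collision number grow by constant factors at most.

Put a new vertex in front of each lane. In lane $i$, let this vertex lead to that lane or to the spare with probability $1/2$ each. The delay of lane $i$ now has variance $\gtrsim4^{pj}$. Concatenate these arrangements for $i=1,\dots,k$, sending the exit of the spare back to the lane that used it. We obtain $k$ disjoint wires of total width at most $k+s+1$. Each scatters at scale $2^{pj}$, has length and mass $\asymp2^{pj}$, and has collision number $\lesssim2^j$.

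In each lane, form $M_J$ as in Lemma 5, using the same order of pieces in all lanes. Concatenate $4^J$ copies. The length and mass are $\asymp2^{(p+2)J}$. From any start, the current copy and the next contribute $\lesssim2^J$ collisions. By Lemma 5, the others contribute $\lesssim\sum_{n\le4^J}n^{-1/2}\lesssim2^J$. This completes the induction. ■

We can now state the main result. Define
$$\gamma(p)=\frac{2p-1}{3p-1}=\frac23-\frac1{9p-3}.$$

*Proposition 3: Let beliefs follow (1) under Assumptions 1–3. For all $q\in(0,1]$, with constants depending only on $w$:*

(a) *(Ring)* $\ \mathcal E_1(q)\asymp q^{5/8}$.

(b) *(Width Two)* $\ q^{11/17}\log^{-C}(2/q)\lesssim\mathcal E_2(q)\lesssim q^{11/17}\log^2(2/q)$.

(c) *(One-Way Rings)* $\ \mathcal E_w^{\to}(q)\asymp q^{(4w-1)/(6w-1)}$.

(d) *(General Width)* $\ q^{\gamma(p_w)}\log^{-C}(2/q)\lesssim\mathcal E_w(q)\lesssim q^{\gamma(2w)}$.

*For each $q$, the upper bounds are attained for every sufficiently large number of layers, with all positive trust weights bounded below by a constant depending only on $w$.*

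*Proof:* We begin with the lower bounds. Let $Q=A-\alpha\,\mathrm{Id}$, and note that $K(Q)\le1/\alpha$. Unroll the ring periodically onto the integers, and keep the layers $j$ with $|j|\le\lceil1/\alpha\rceil$. Each $t$-step probability on the ring is a sum of $t$-step probabilities of the unrolled walk. The resulting strip therefore has collision number at most $K(Q)$.

From layer 0, the expected lifetime on this strip is at least $\sum_{t\le\lceil1/\alpha\rceil}(1-\alpha)^t\gtrsim1/\alpha$. Apply Proposition 1 with $N=2\lceil1/\alpha\rceil+1$. It gives $K(Q)\gtrsim\alpha^{-1/p}$, with $p=3$ in (a) and $p=2w$ in (c). By Lemma 1,
$$\mathcal E(A,\alpha)\gtrsim q/\alpha+\alpha^{2-1/p}\ge q^{\gamma(p)}.$$
The last step follows by comparing $\alpha$ with $q^{p/(3p-1)}$.

In (b) and (d) we may assume $\alpha\ge q$, since otherwise the error is at least $1/2$. Then $\log N\lesssim\log(2/q)$. The same argument applies with $p=p_w$ and a logarithmic loss, and $p_2=6$.

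For the upper bounds, take $p$ as in Proposition 2, and set $\alpha=\frac12q^{p/(3p-1)}$. Let $J$ be the least index for which the length $L$ of $W_J$ is at least $1/\alpha$. Then $2^J\lesssim\alpha^{-1/p}$.

Join copies of $W_J$ into a cycle. By appending one vertex to some copies, we can obtain any sufficiently large number of layers. The resulting matrix $P$ is stochastic and irreducible. The matrix $A=(\mathrm{Id}+P)/2$ satisfies Assumptions 1 and 3, and its positive entries are $\gtrsim1$.

With $\beta=\frac12+\alpha$ and $\rho=1/(1+2\alpha)$, we have $Q=(1-\beta)\mathrm{Id}+\beta\rho P$. Thus $K(Q)\le2K(\rho P)$ by (17). A full passage through a copy takes at least $L$ steps, and $\rho^L\le1/3$. The triangle inequality over successive passages gives $K(\rho P)\lesssim K(W_J)$. Hence, by Lemma 1,
$$\mathcal E(A,\alpha)\lesssim q/\alpha+\alpha^2K(W_J).$$
Proposition 2 now gives the upper bounds in (a), (b) and (c). The upper bound in (d) follows from (c). ■

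## V. Conclusions

We determined how far the constant weight rules of [1] can be improved on one-dimensional networks. On the ordinary ring the optimal error is of order $q^{5/8}$, and it is attained with all positive trust weights in $\{1/4,1/2,3/4\}$. We also found the optimal exponent for width 2 and for one-way rings of every width. For general rings of large width $w$, our upper and lower exponents both fall short of $2/3$ by $(1+o(1))/(18w)$.

For rings of width $w\ge3$ with links in both directions, the two exponents in Proposition 3(d) differ, and the exact rate remains open. Our lower bounds concern the worst agent under rule (1). They do not cover the average error, agent-dependent signal weights, or weights that are negative or vary over time.
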